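\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sg}{^{\langle\alpha-1\rangle}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\allowdisplaybreaks

\title{Sharp asymptotics for the ratio of codifference and covariation in multidimensional ARMA models with $\alpha$-stable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal ARMA$(p,q)$ models in $\R^d$ with symmetric $\alpha$-stable noise, $1<\alpha<2$. The covariation is not symmetric, so at each lag there are two ratios of the codifference to the covariation. Grzesiek and Wy{\l}oma\'nska stated that they tend to $\alpha$ and $0$ for the bidimensional AR(1) model with real eigenvalues. We prove these limits for all $d,p,q$, every nonzero spectral measure and Lebesgue almost every choice of causal coefficients, complex roots included. The exact exponential rates are $\rho^{\alpha-1}$ and $\rho^{2-\alpha}$, where $\rho$ is the largest modulus of a root. Exceptions cannot be avoided. Among the models dominated by a simple pair of non-real roots, there is a residual set on which the first ratio accumulates at every real number. Both limits can also fail in the bidimensional model with real eigenvalues. For AR(1) models with an invertible matrix and cyclic observation vectors, we determine exactly when the first limit holds for every spectral measure. In dimension two we do the same for the second limit.
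\end{abstract}

\noindent\emph{Mathematics Subject Classification:} Primary 62M10; Secondary 60G52.

\section{Introduction}

Time series with occasional very large values are often modelled by linear recursions driven by $\alpha$-stable noise. The stable laws are closed under linear operations, so the distribution of such a model can be written down in any dimension \cite{ST}. For $\alpha<2$, however, the variance is infinite, and the dependence between components and across time cannot be expressed by covariances.

The usual substitutes are the codifference and the covariation \cite{ST}. Kokoszka and Taqqu \cite{KT} studied the decay of the codifference of scalar ARMA models. For several components, formulas for the cross-codifference of the bidimensional AR(1) model are given in \cite{GTW}, and formulas for the cross-covariation of multidimensional periodic AR(1) models are given in \cite{Giri}.

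In many models the two measures become proportional at large lags, with factor $\alpha$. Results of this type go back to Nowicka \cite{N} and Nowicka and Weron \cite{NW} for scalar ARMA models, and were carried over to scalar periodic models in \cite{NZW}. The work closest to ours is that of Grzesiek and Wy{\l}oma\'nska \cite{GW}. Their Theorem 4.3 concerns the bidimensional AR(1) model with real eigenvalues and $1<\alpha<2$. It states that, as $h\to\infty$,
\begin{equation}\label{old}
\frac{\CD(X_1(t),X_2(t-h))}{\CV(X_1(t),X_2(t-h))}\to\alpha,
\qquad
\frac{\CD(X_1(t),X_2(t+h))}{\CV(X_1(t),X_2(t+h))}\to0,
\end{equation}
provided that the denominators are nonzero. The same question for the bidimensional periodic AR(1) model is treated in \cite{GGSW}.

Two difficulties arise when one tries to go further. First, \eqref{old} is obtained by dividing leading terms, and the coefficient of a leading term can vanish although the covariation does not. We show that \eqref{old} can then be false. Second, complex roots make the covariation oscillate. The ratio then depends on how close the oscillation comes to zero at integer lags, which is a problem of Diophantine approximation.

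In this paper we deal with both difficulties, for $1<\alpha<2$. The main result, Theorem \ref{main}, gives both limits and their exact exponential rates in every dimension and for all orders $p,q$. It holds for each nonzero spectral measure and almost all causal coefficients. It also shows that, when a simple non-real pair of roots dominates, the first limit fails for the typical model in the sense of Baire category. Theorem \ref{all} gives a necessary and sufficient condition for the first limit in every causal model. It concerns ordinary convergence when the roots are real, and convergence in density in general. Theorem \ref{noise} concerns AR(1) models with an invertible matrix and cyclic observation vectors. In the setting of \cite{GW}, with eigenvalues $0<|\lambda_2|\le|\lambda_1|<1$ and nonzero off-diagonal entries, it says that the two limits in \eqref{old} hold for every spectral measure if and only if, respectively,
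\[
|\lambda_2|>|\lambda_1|^{\alpha}
\qquad\text{and}\qquad
|\lambda_2|>|\lambda_1|^{3-\alpha}.
\]

Our first tool is a second-order expansion of the codifference, which refines the dominated convergence argument of \cite{GW}. The second is a rescaling of the coefficients along which both covariations are analytic, whatever the spectral measure. The other ingredients are classical: a weak form of Cartan's estimate for small values of analytic functions, Weyl's equidistribution theorem, and the measure and category arguments familiar from Liouville numbers \cite{Ox}.

Section \ref{s:model} introduces the model and Section \ref{s:meas} the dependence measures. The results are in Section \ref{s:res}. Section \ref{s:ex} gives examples, among them an explicit counterexample to \eqref{old}, and Section \ref{s:con} concludes. The longer proofs are in the appendices.

\section{Multidimensional ARMA model with $\alpha$-stable noise}\label{s:model}

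Throughout, $1<\alpha<2$, and $\Gamma$ is a nonzero finite symmetric measure on the unit sphere $S_d\subset\R^d$. A random vector $\mathbf Z$ is symmetric $\alpha$-stable with spectral measure $\Gamma$ if
\[
\E e^{i\ip{u}{\mathbf Z}}=e^{-N(u)},\qquad N(u)=\int_{S_d}|\ip us|^\alpha\,\Gamma(ds).
\]
The support of $\Gamma$ need not span $\R^d$.

\begin{definition}
Let $d,p\ge1$ and $q\ge0$, and let $\mathbf Z(t)$, $t\in\Z$, be independent copies of $\mathbf Z$. The \emph{ARMA$(p,q)$ model with $\alpha$-stable noise} is
\[
\mathbf X(t)-\sum_{k=1}^p\Theta_k\mathbf X(t-k)=\mathbf Z(t)+\sum_{k=1}^qB_k\mathbf Z(t-k),
\]
where $\theta=(\Theta_1,\dots,\Theta_p,B_1,\dots,B_q)\in\R^{(p+q)d^2}$ consists of real $d\times d$ matrices.
\end{definition}

The \emph{roots} of the model are the zeros of $\chi(\lambda)=\det(\lambda^pI-\sum_k\lambda^{p-k}\Theta_k)$. Their largest modulus is denoted by $\rho=\rho(\theta)$, and the roots of modulus $\rho$ are called \emph{dominant}. Put $\Phi(z)=I-\sum_k\Theta_kz^k$ and $B(z)=I+\sum_kB_kz^k$, and let $\Psi_j$ be the Taylor coefficients of $\Phi(z)^{-1}B(z)$ at $0$. On the open set $\mathcal P=\{\theta:\rho(\theta)<1\}$ the matrices $\Psi_j$ decay exponentially, locally uniformly in $\theta$. For $\theta\in\mathcal P$ we work with the causal stationary solution
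\[
\mathbf X(t)=\sum_{j\ge0}\Psi_j\mathbf Z(t-j).
\]
We write $\mathcal P_c$ for the open subset of $\mathcal P$ on which the dominant roots form one simple non-real conjugate pair. It is nonempty whenever $pd\ge2$.

For $r>0$, let $\theta_r$ be obtained from $\theta$ by replacing $\Theta_k,B_k$ with $r^k\Theta_k,r^kB_k$. This multiplies every root by $r$, and
\begin{equation}\label{scale}
\Psi_j(\theta_r)=r^j\Psi_j(\theta).
\end{equation}

\section{Measures of dependence for the multidimensional ARMA model}\label{s:meas}

We use the signed power $x\sg=|x|^{\alpha-1}\operatorname{sign}x$.

\begin{definition}[\cite{ST}]
Let $(Y_1,Y_2)$ be symmetric $\alpha$-stable with spectral measure $\Gamma_Y$. Its \emph{codifference} and \emph{covariation} are
\begin{align*}
\CD(Y_1,Y_2)&=\log\E e^{i(Y_1-Y_2)}-\log\E e^{iY_1}-\log\E e^{-iY_2},\\
\CV(Y_1,Y_2)&=\int_{S_2}s_1s_2\sg\,\Gamma_Y(ds).
\end{align*}
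\end{definition}

Fix nonzero \emph{observation vectors} $a,b\in\R^d$, and let $U(t)=\ip a{\mathbf X(t)}$ and $V(t)=\ip b{\mathbf X(t)}$. For $h\ge0$ put
\[
\tau(h)=\CD(U(h),V(0)),\quad \kappa(h)=\CV(U(h),V(0)),\quad \kappa^*(h)=\CV(V(0),U(h)),
\]
\[
R(h)=\frac{\tau(h)}{\kappa(h)},\qquad R^*(h)=\frac{\tau(h)}{\kappa^*(h)}.
\]
The first ratio in \eqref{old} is $R$ for $(a,b)=(e_1,e_2)$, and the second is $R^*$ for $(a,b)=(e_2,e_1)$. The choice $a=b$ gives the auto-dependence measures. The limit of a ratio is taken along the lags at which its denominator is nonzero. If there are only finitely many such lags, a claim of convergence is regarded as true.

For $u,v\in\R^d$ write
\[
[u,v]=\int_{S_d}\ip us\ip vs\sg\,\Gamma(ds),
\]
and let $f_j=\Psi_j^\top a$ and $g_j=\Psi_j^\top b$.

\begin{lemma}\label{formulas}
For $\theta\in\mathcal P$ and $h\ge0$,
\[
\tau(h)=\sum_{j\ge0}\bigl(N(f_{j+h})+N(g_j)-N(g_j-f_{j+h})\bigr),
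\]
\[
\kappa(h)=\sum_{j\ge0}[f_{j+h},g_j],\qquad \kappa^*(h)=\sum_{j\ge0}[g_j,f_{j+h}].
\]
These quantities are continuous in $\theta$ and linear in $\Gamma$.
\end{lemma}

\begin{proof}
Both measures are additive over independent random vectors. For $j\ge0$ the innovation $\mathbf Z(-j)$ enters $U(h)$ with coefficient $f_{j+h}$ and $V(0)$ with coefficient $g_j$. Later innovations do not enter $V(0)$ and contribute zero. The series converge locally uniformly on $\mathcal P$.
\end{proof}

We shall also need
\[
Q(h)=\sum_{j\ge0}\int_{\{\ip{g_j}s\ne0\}}|\ip{f_{j+h}}s|^\alpha\,\Gamma(ds),
\]
which measures the part of $U(h)$ caused by shocks that also affect $V(0)$.

\section{The asymptotic behavior of the ratio of codifference and covariation}\label{s:res}

We first describe the measures themselves in four lemmas and then turn to their ratios. The first two lemmas hold for every causal model.

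\begin{lemma}\label{expansion}
For every $\theta\in\mathcal P$,
\[
\tau(h)=\alpha\kappa(h)+(1+o(1))\,Q(h)\qquad\text{as }h\to\infty.
\]
\end{lemma}

Let $\mathcal H$ be a residue class of lags and let $w_h>0$. We write $x_h\approx w_h$ on $\mathcal H$ if for each $\varepsilon>0$ there is $C$ such that $C^{-1}\le|x_h|/w_h\le C$ for all $h\in\mathcal H$ outside a set of upper density less than $\varepsilon$. A model has \emph{rational angles} if all its nonzero roots have arguments in $\pi\Q$. This includes all models with real roots.

\begin{lemma}\label{orders}
For every $\theta\in\mathcal P$ there is $T\ge1$ such that, on each residue class $\mathcal H$ modulo $T$, either $\kappa(h)=0$ for all large $h$, or
\begin{equation}\label{ord}
\kappa(h)\approx h^k\sigma^h,\qquad Q(h)\approx(h^m\eta^h)^\alpha,
\end{equation}
where $k,m\ge0$ are integers and $\sigma,\eta$ are moduli of nonzero roots. If the model has rational angles, then in each relation in \eqref{ord} the quotient of the two sides has a finite nonzero limit along $\mathcal H$.
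\end{lemma}

\begin{proof}[Proof of Lemmas \ref{expansion} and \ref{orders}]
See Appendix A.
\end{proof}

\begin{definition}\label{regular}
A parameter $\theta\in\R^{(p+q)d^2}$ with $\rho>0$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(i)] The dominant roots are either one simple real root $\lambda$, or one simple pair $\lambda,\bar\lambda$ with $\arg\lambda\notin\pi\Q$.
\item[(ii)] $\Psi_j=\re(\lambda^jxy^\top)+o(\rho^j)$ for some $x,y\in\C^d$, real if $\lambda$ is real, with $a^\top x\ne0$ and $b^\top x\ne0$.
\item[(iii)] If $\lambda$ is real, then $N(y)>0$. Otherwise $u\mapsto N(\re(e^{iu}y))$ is not constant on $\R$.
\end{enumerate}
\end{definition}

By \eqref{scale}, regularity is preserved by the rescaling $\theta\mapsto\theta_r$.

\begin{lemma}\label{generic}
For fixed $\alpha,\Gamma,a,b$, Lebesgue almost every $\theta\in\R^{(p+q)d^2}$ is regular.
\end{lemma}

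\begin{proof}
See Appendix B.
\end{proof}

\begin{lemma}\label{ray}
Let $\theta$ be regular with $\rho(\theta)=1$ and dominant root $\lambda$. There are functions $A_h,A_h^*$, analytic in the unit disc, such that the models $\theta_r$, $0<r<1$, satisfy
\begin{equation}\label{AA}
\kappa(h)=r^hA_h(r^\alpha),\qquad \kappa^*(h)=r^{(\alpha-1)h}A_h^*(r^\alpha).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[a)] For all $z\in(0,1)$ outside a set of Hausdorff dimension zero, $|A_h(z)|^{1/h}\to1$ and $|A_h^*(z)|^{1/h}\to1$.
\item[b)] For each compact $I\subset(0,1)$ there are $c,C>0$ and $h_0$ such that
\[
cr^{\alpha h}\le\tau(h)-\alpha\kappa(h)\le Cr^{\alpha h}\qquad(r\in I,\ h\ge h_0).
\]
\item[c)] If $\lambda=\pm1$, then $\lambda^hA_h$ and $\lambda^hA_h^*$ converge to analytic functions that are not identically zero, and $r^{-\alpha h}Q(h)$ has a finite positive limit for each $r$.
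\item[d)] If $\lambda$ is not real, then every nondegenerate interval in $(0,1)$ contains points $z_1,z_2$ such that, for some $c>0$ and infinitely many $h$, both $A_h(z_1)<-c$ and $A_h(z_2)>c$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix C.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Fix $1<\alpha<2$, $d,p\ge1$, $q\ge0$, a nonzero spectral measure $\Gamma$ and nonzero $a,b\in\R^d$.
\begin{enumerate}
\item[a)] For Lebesgue almost every $\theta\in\mathcal P$, both covariations are nonzero for all large $h$, and
\begin{equation}\label{rates}
\lim_{h\to\infty}|R(h)-\alpha|^{1/h}=\rho^{\alpha-1},\qquad
\lim_{h\to\infty}|R^*(h)|^{1/h}=\rho^{2-\alpha}.
\end{equation}
In particular, $R(h)\to\alpha$ and $R^*(h)\to0$.
\item[b)] Let $\theta$ be regular with $\rho(\theta)=1$. The conclusion of a) holds for $\theta_r$ for all $r\in(0,1)$ outside a set of Hausdorff dimension zero. If the dominant root $\lambda$ of $\theta$ is real, then for all $r$ outside a set with no accumulation point in $(0,1)$ there are $C_r,C_r^*\ne0$ with
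\[
R(h)-\alpha\sim C_r\lambda^hr^{(\alpha-1)h},\qquad R^*(h)\sim C_r^*r^{(2-\alpha)h}.
\]
\item[c)] For all parameters in a dense $G_\delta$ subset of $\mathcal P_c$, every real number is an accumulation point of the sequence $R(h)$. If $\theta$ is regular with $\rho(\theta)=1$ and non-real dominant roots, the same holds for $\theta_r$ for all $r$ in a dense $G_\delta$ subset of $(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with b). We have $\rho(\theta_r)=r$ and
\[
R-\alpha=\frac{\tau-\alpha\kappa}{\kappa},\qquad R^*=R\,\frac{\kappa}{\kappa^*}.
\]
The change of variable $z=r^\alpha$ preserves Hausdorff dimension, so the first claim follows from \eqref{AA} and Lemma \ref{ray} a), b). The second follows from Lemma \ref{expansion} and Lemma \ref{ray} c), after removing the zeros of the two limit functions.

For a), let $\mathcal E\subset\mathcal P$ be the Borel set where the conclusion fails. By b) and Lemma \ref{generic}, the set $\{r>0:\theta_r\in\mathcal E\}$ is null for almost every $\theta$. By Fubini's theorem there is $r>0$ for which $\{\theta:\theta_r\in\mathcal E\}$ is null. Since $\theta\mapsto\theta_r$ is a linear bijection, $\mathcal E$ is null.

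For c), take a rational number $L\ne\alpha$ and an integer $n\ge1$. Let $\mathcal O_{L,n}$ be the open set of parameters in $\mathcal P$ such that $\kappa(h)\neq0$ and $|R(h)-L|<1/n$ for some $h\ge n$. Let $\theta$ be as in the second sentence of c), and let $I\subset(0,1)$ be a nondegenerate compact interval. By Lemma \ref{ray} b), uniformly in $r\in I$,
\[
r^{-h}\bigl(\tau(h)-L\kappa(h)\bigr)=(\alpha-L)A_h(r^\alpha)+O(r^{(\alpha-1)h}).
\]
By Lemma \ref{ray} d), for arbitrarily large $h$ the left side takes both signs on $I$, and so vanishes at some $r\in I$. At that point $\kappa(h)\ne0$, since otherwise $\tau(h)-\alpha\kappa(h)=0$, contrary to Lemma \ref{ray} b). Hence $R(h)=L$ there. Thus $\{r:\theta_r\in\mathcal O_{L,n}\}$ is open and dense in $(0,1)$. Regular parameters are dense, so $\mathcal O_{L,n}\cap\mathcal P_c$ is dense in $\mathcal P_c$. Both claims follow from Baire's theorem by intersecting over $L$ and $n$.
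\end{proof}

The next result covers the exceptional parameters too. We say that $R(h)\to\alpha$ \emph{in density} on $\mathcal H$ if, for each $\varepsilon>0$, the lags $h\in\mathcal H$ with $\kappa(h)=0$ or $|R(h)-\alpha|>\varepsilon$ form a set of density zero.

\begin{theorem}\label{all}
Let $\theta\in\mathcal P$ be arbitrary, and let $\mathcal H$ be a class from Lemma \ref{orders} on which $\kappa$ is not eventually zero. Then $R(h)\to\alpha$ in density on $\mathcal H$ if and only if
\begin{equation}\label{crit}
\sigma>\eta^\alpha,\qquad\text{or}\qquad \sigma=\eta^\alpha\ \text{ and }\ k>\alpha m.
\end{equation}
If the model has rational angles, then $R(h)-\alpha\sim Ch^{\alpha m-k}(\eta^\alpha/\sigma)^h$ on $\mathcal H$ with $C\ne0$, and \eqref{crit} is equivalent to ordinary convergence to $\alpha$ on $\mathcal H$.
\end{theorem}

\begin{proof}
Lemma \ref{expansion} gives $R-\alpha=(1+o(1))Q/\kappa$. By Lemma \ref{orders}, $R(h)-\alpha\approx w_h:=h^{\alpha m-k}(\eta^\alpha/\sigma)^h$, and for rational angles $(R(h)-\alpha)/w_h$ has a finite nonzero limit. The sequence $w_h$ tends to zero under \eqref{crit} and is bounded away from zero otherwise.
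\end{proof}

Finally, we ask for which AR(1) models the limits hold whatever the noise. A vector $v$ is \emph{cyclic} for a $d\times d$ matrix $M$ if $v,Mv,\dots,M^{d-1}v$ span $\R^d$. For $d=2$, both coordinate vectors are cyclic for $\Theta^\top$ exactly when both off-diagonal entries of $\Theta$ are nonzero.

\begin{theorem}\label{noise}
Let $1<\alpha<2$ and $\mathbf X(t)=\Theta\mathbf X(t-1)+\mathbf Z(t)$, where $\Theta$ is invertible and $\rho<1$. Assume that $a$ and $b$ are cyclic for $\Theta^\top$, and let $\rho_0$ be the smallest modulus of an eigenvalue of $\Theta$.
\begin{enumerate}
\item[a)] In any dimension, $R(h)\to\alpha$ for every $\Gamma$ if and only if the model has rational angles and $\rho_0>\rho^\alpha$.
\item[b)] For $d=2$, $R^*(h)\to0$ for every $\Gamma$ if and only if the model has rational angles and $\rho_0>\rho^{3-\alpha}$.
\end{enumerate}
\end{theorem}

\begin{proof}
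See Appendix D.
\end{proof}

\section{Examples}\label{s:ex}

\paragraph{Failure with real eigenvalues.}
Let $\xi_1(t),\xi_2(t)$, $t\in\Z$, be independent, each with characteristic function $e^{-|u|^\alpha}$. For $0<\lambda_2<\lambda_1<1$ consider the AR(1) model with
\[
\Theta=\begin{bmatrix}\lambda_1&\lambda_2-\lambda_1\\0&\lambda_2\end{bmatrix},\qquad
\mathbf Z(t)=\bigl(2\xi_1(t),\ \xi_1(t)-\xi_2(t)\bigr).
\]
Its components are
\begin{align*}
X_1(t)&=\sum_{j\ge0}\bigl((\lambda_1^j+\lambda_2^j)\xi_1(t-j)+(\lambda_1^j-\lambda_2^j)\xi_2(t-j)\bigr),\\
X_2(t)&=\sum_{j\ge0}\lambda_2^j\bigl(\xi_1(t-j)-\xi_2(t-j)\bigr).
\end{align*}
For $(a,b)=(e_1,e_2)$ we obtain
\[
\kappa(h)=\frac{2\lambda_2^h}{1-\lambda_2^\alpha},\qquad Q(h)\sim\frac{2\lambda_1^{\alpha h}}{1-\lambda_1^\alpha},
\]
\[
\kappa^*(h)=\sum_{j\ge0}\lambda_2^j\Bigl((\lambda_1^{j+h}+\lambda_2^{j+h})^{\alpha-1}-(\lambda_1^{j+h}-\lambda_2^{j+h})^{\alpha-1}\Bigr)
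\sim\frac{2(\alpha-1)(\lambda_1^{\alpha-2}\lambda_2)^h}{1-\lambda_1^{\alpha-2}\lambda_2^2}.
\]
Both covariations are positive at every lag. By Lemma \ref{expansion},
\[
\lim_{h\to\infty}R(h)=
\begin{cases}
\alpha,&\lambda_2>\lambda_1^\alpha,\\
\alpha+(1-\lambda_2^\alpha)/(1-\lambda_2),&\lambda_2=\lambda_1^\alpha,\\
+\infty,&\lambda_2<\lambda_1^\alpha.
\end{cases}
\]
If $\lambda_2<\lambda_1^2$, then $\tau(h)\sim Q(h)$, and $R^*(h)$ grows like $(\lambda_1^2/\lambda_2)^h$. So for $\lambda_1=1/2$, $\lambda_2=1/5$ and every $\alpha\in(1,2)$, the first ratio in \eqref{old} tends to infinity. After the coordinates are exchanged, the second one does. The statement of \cite[Theorem 4.3]{GW} therefore needs an additional hypothesis, such as the nonvanishing of the leading constants in \cite[Lemma 4.2]{GW}.

\paragraph{The two matrices of \cite{GW}.}
The numerical illustrations in \cite{GW} use the matrices
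\[
\begin{bmatrix}-0.2&0.1\\-0.3&0.6\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}0.5&0.1\\-0.1&0.7\end{bmatrix}.
\]
The second has the double eigenvalue $0.6$, so by Theorem \ref{noise} it satisfies \eqref{old} for every spectral measure. The first has eigenvalues $0.2\pm\sqrt{0.13}$, so $\rho_0<\rho^2$. For this matrix and every $\alpha\in(1,2)$, each limit in \eqref{old} fails for a suitable spectral measure. It is observed in \cite{GW} that increasing $\alpha$ speeds up the first convergence and slows down the second. The rates \eqref{rates} show that this is the behavior of almost every model.

\paragraph{Complex roots.}
Fix $\omega\notin\pi\Q$ and consider the scalar model
\[
X(t)=2r\cos\omega\,X(t-1)-r^2X(t-2)+Z(t),\qquad 0<r<1,
\]
with $a=b=1$. Here $\Psi_j=r^j\sin((j+1)\omega)/\sin\omega$, and Definition \ref{regular} holds with $y=1$. Hence $R(h)\to\alpha$ for all $r$ outside a set of Hausdorff dimension zero. For a residual set of $r$, the values $R(h)$ are nevertheless dense in $\R$.

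\section{Conclusions}\label{s:con}

For $1<\alpha<2$ and any nonzero spectral measure, the two ratios of the codifference to the covariation tend to $\alpha$ and $0$ in almost every causal ARMA model, at the exact rates \eqref{rates}. The first limit can fail in two ways. The slowly decaying modes may cancel in the covariation while remaining present in $Q$, or an oscillating covariation may come exponentially close to zero, relative to its amplitude, on a sparse set of lags. An estimator of $\alpha$ based on this ratio, as suggested in \cite{GW}, has to take both into account. For $d\ge3$ we have not determined the AR(1) matrices for which the second limit holds for every spectral measure.

\section*{Appendix A: Proofs of Lemmas \ref{expansion} and \ref{orders}}

Let $\mu$ be the product of the counting measure on $\{0,1,\dots\}$ and $\Gamma$. In $L^\alpha(\mu)$ consider
\[
G(j,s)=\ip{g_j}s,\qquad F_h(j,s)=\ip{f_{j+h}}s\,\mathbf 1_{\{G(j,s)\ne0\}}.
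\]
Then $Q(h)=\|F_h\|_\alpha^\alpha$ and $\kappa(h)=\int F_hG\sg d\mu$. Partial fractions show that, for large $j$, $\Psi_j$ is a fixed finite combination of terms $j^k\lambda^j$, where $\lambda$ runs over the nonzero roots. Hence, for large $h$,
\begin{equation}\label{expoly}
F_h=\sum_{\lambda,k}h^k\lambda^hE_{\lambda,k},
\end{equation}
where the sum is finite and the $E_{\lambda,k}$ are complex-valued functions in $L^\alpha(\mu)$. In particular, the $F_h$ span a finite-dimensional space and $\|F_h\|_\alpha\to0$.

\begin{proof}[Proof of Lemma \ref{expansion}]
For real $f$ and $g\ne0$ put $\beta(g,f)=|g-f|^\alpha-|g|^\alpha+\alpha fg\sg$. Then
\begin{equation}\label{beta}
0\le\beta(g,f)\le C|f|^\alpha\min\{1,|f/g|^{2-\alpha}\}.
\end{equation}
Indeed, by homogeneity we may take $g=1$. The lower bound is convexity. The upper bound is Taylor's formula for $|f|\le1/2$ and is immediate for $|f|\ge1/2$. The integrand of $\tau(h)$ vanishes where $G=0$, so Lemma \ref{formulas} gives
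\begin{equation}\label{exact}
\tau(h)-\alpha\kappa(h)=Q(h)-\int_{\{G\ne0\}}\beta(G,F_h)\,d\mu.
\end{equation}
Choose a basis of the span of the $F_h$, and let $E\in L^\alpha(\mu)$ be the sum of the absolute values of its elements. Norms on a finite-dimensional space are equivalent, so $|F_h|\le C\|F_h\|_\alpha E$ almost everywhere. By \eqref{beta}, the integral in \eqref{exact} lies between $0$ and
\[
CQ(h)\int_{\{G\ne0\}}E^\alpha\min\bigl\{1,(\|F_h\|_\alpha E/|G|)^{2-\alpha}\bigr\}\,d\mu.
\]
The last integral tends to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{orders}]
The numbers $\lambda/|\lambda|$ generate a finitely generated subgroup of the unit circle. Let $T$ be the order of its torsion subgroup. The numbers $(\lambda/|\lambda|)^T$ then generate a free abelian group, with a basis $\zeta=(\zeta_1,\dots,\zeta_l)$. We have $l=0$ exactly when the angles are rational.

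Let $x_h$ be either $F_h$ or $\kappa(h)$, and fix a class $h=h_1+Tn$. Grouping the terms of \eqref{expoly}, we write $x_h$, for large $h$, as a finite sum of terms $h^k\sigma^hP_{\sigma,k}(\zeta^n)$. Here $\sigma$ is the modulus of a nonzero root and $P_{\sigma,k}$ is a trigonometric polynomial on the $l$-dimensional torus, with values in a finite-dimensional space. If all these polynomials vanish, then $x_h$ is eventually zero. Otherwise, take the lexicographically largest $(\sigma,k)$ with $P=P_{\sigma,k}\not\equiv0$. Then
\[
x_h=h^k\sigma^h\bigl(P(\zeta^n)+o(1)\bigr).
\]
If $l=0$, then $P$ is a nonzero constant. If $l\ge1$, then $(\zeta^n)$ is equidistributed on the torus by Weyl's theorem, because the $\zeta_i$ are multiplicatively independent. So the upper density of $\{n:\|P(\zeta^n)\|\le\delta\}$ is at most the Haar measure of the closed set $\{\|P\|\le\delta\}$. This measure tends to zero with $\delta$, since the zero set of $P$ is null. In both cases $\|x_h\|\approx h^k\sigma^h$. Finally, if $\kappa(h)$ is not eventually zero on the class, then neither is $F_h$.
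\end{proof}

\section*{Appendix B: Proof of Lemma \ref{generic}}

\emph{Step 1: the roots.} Near a real monic polynomial with simple nonzero roots, one can use as smooth coordinates the real roots together with the moduli and arguments of the roots in the upper half-plane. Hence almost every real monic polynomial of degree $pd$ has roots as in Definition \ref{regular} (i).

The polynomial map $(\Theta_1,\dots,\Theta_p)\mapsto\chi$ is a submersion at some point. Indeed, for diagonal matrices $\chi$ is a product of $d$ arbitrary monic polynomials $\chi_i$ of degree $p$. The differential $(\dot\chi_i)\mapsto\sum_i\dot\chi_i\prod_{l\ne i}\chi_l$, where $\deg\dot\chi_i<p$, is injective and hence bijective when the $\chi_i$ are pairwise coprime. The map is therefore a submersion outside a proper algebraic set, and preimages of null sets are null. So (i) holds for almost every $\theta$.

\emph{Step 2: the leading term.} Under (i), $\det\Phi$ has a simple zero at $1/\lambda$, so $\adj\Phi(1/\lambda)$ has rank one. For almost every $(B_1,\dots,B_q)$ the matrix $B(1/\lambda)$ is invertible; for $q=0$ it is the identity. Partial fractions give $\Psi_j=\re(\lambda^jD)+o(\rho^j)$, where $D$ is a nonzero multiple of $\adj\Phi(1/\lambda)\,B(1/\lambda)$. Thus $D=xy^\top$ with $x,y\ne0$, and $x,y$ can be taken real if $\lambda$ is real.

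\emph{Step 3: a change of basis.} Let $\theta$ be as in Step 2 and let $H\in GL_d(\R)$. Let $\theta^H$ be obtained by conjugating all the matrices in $\theta$ by $H$. This preserves the roots and replaces $x,y$ by $Hx,H'y$, where $H'=(H^{-1})^\top$. We claim that $\theta^H$ is regular for almost every $H$. Note that the map $H\mapsto H'$ preserves null sets.

The linear forms $H\mapsto a^\top Hx$ and $H\mapsto b^\top Hx$ are nonzero, which gives (ii) almost everywhere. Since $N^{1/\alpha}$ is a nonzero seminorm, every level set of $N$ is null. This gives (iii) for real $\lambda$. Suppose that $\lambda$ is not real, and write $y=y_1+iy_2$ with real $y_1,y_2$. If $y_1,y_2$ are linearly independent, then $H'\mapsto(H'y_1,H'y_2)$ is a linear surjection onto $\R^{2d}$. Hence $N(H'y_1)\ne N(H'y_2)$ almost everywhere, and these are the values of the function in (iii) at $0$ and $\pi/2$. Otherwise $y=e^{i\varphi}y_0$ with real $y_0\neq0$. The function in (iii) is then $|\cos(u+\varphi)|^\alpha N(H'y_0)$, which is nonconstant for almost every $H$. The claim follows.

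The set $\mathcal N$ of non-regular parameters is Borel. By the claim and Fubini's theorem, there is $H$ for which $\{\theta:\theta^H\in\mathcal N\}$ is null. Since $\theta\mapsto\theta^H$ is a linear bijection, $\mathcal N$ is null. \qed

\section*{Appendix C: Proof of Lemma \ref{ray}}

Here $f_j,g_j$ refer to the parameter $\theta$ with $\rho(\theta)=1$, so they are bounded. By \eqref{scale} and Lemma \ref{formulas}, the identities \eqref{AA} hold with
\[
A_h(z)=\sum_{j\ge0}[f_{j+h},g_j]\,z^j,\qquad A_h^*(z)=\sum_{j\ge0}[g_j,f_{j+h}]\,z^j.
\]
All these coefficients are bounded by one constant. The power series obeying such a bound form a compact set, on which coefficientwise convergence is the same as locally uniform convergence in the unit disc.

\emph{The limit functions.} Write $\lambda=e^{i\omega}$, $a^\top x=c_ae^{i\varphi_a}$ and $b^\top x=c_be^{i\varphi_b}$ with $c_a,c_b>0$, and put $y(u)=\re(e^{iu}y)$. Then
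\[
f_j=c_a\,y(j\omega+\varphi_a)+o(1),\qquad g_j=c_b\,y(j\omega+\varphi_b)+o(1).
\]
If $h\to\infty$ with $h\omega\to t$ modulo $2\pi$, then $A_h$ and $A_h^*$ converge to
\[
A(t,z)=c_a\sum_{j\ge0}[y(t+j\omega+\varphi_a),g_j]\,z^j,\qquad
A^*(t,z)=c_a^{\alpha-1}\sum_{j\ge0}[g_j,y(t+j\omega+\varphi_a)]\,z^j.
\]
Every limit point of the two sequences has this form. We show that none of these limits vanishes identically in $z$.

If $\lambda$ is real, all the angles involved are multiples of $\pi$. The moduli of the coefficients then tend to positive multiples of $N(y)>0$.

If $\lambda$ is not real, suppose that $A(t,\cdot)\equiv0$. Given $u$, let $j\to\infty$ with $j\omega+\varphi_b\to u$ modulo $2\pi$. With $\delta=t+\varphi_a-\varphi_b$ we obtain
\begin{equation}\label{orth}
[y(u+\delta),y(u)]=0\qquad\text{for all }u.
\end{equation}
If instead $A^*(t,\cdot)\equiv0$, we let $t+j\omega+\varphi_a\to u$ and obtain \eqref{orth} with $-\delta$ in place of $\delta$. The function $\nu(u)=N(y(u))$ is continuously differentiable, with $\nu'(u)=\alpha[y'(u),y(u)]$. Since $y(u+\delta)=y(u)\cos\delta+y'(u)\sin\delta$, equation \eqref{orth} says that
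\[
\alpha\nu(u)\cos\delta+\nu'(u)\sin\delta=0.
\]
By regularity $\nu\ge0$ is not constant. Integration over a period gives $\cos\delta=0$, and then $\nu'\equiv0$, a contradiction.

Consequently there is $h_0$ such that the closure $\mathcal K$ of $\{A_h,A_h^*:h\ge h_0\}$ is compact and does not contain the zero function.

\emph{Proof of a).} Fix $z_0\in(0,1)$ and $P\in\mathcal K$. Choose a circle $|z|=z_1\in(z_0,1)$ on which $P$ has no zero, and let $n$ be the number of zeros inside it. By Rouch\'e's theorem, there are $c>0$ and a neighbourhood of $P$ in which every $\widetilde P$ has exactly $n$ zeros $w_1,\dots,w_n$ inside the circle and satisfies $|\widetilde P|\ge c$ on it. The minimum modulus principle for $\widetilde P(z)/\prod_i(z-w_i)$ gives
\[
|\widetilde P(z)|\ge c\,2^{-n}\prod_{i=1}^n|z-w_i|\qquad(|z|\le z_1).
\]
Finitely many such neighbourhoods cover $\mathcal K$. So there are $n_0\ge1$, $C$ and $\delta_0>0$ with the following property: for every $P\in\mathcal K$ and $0<\delta<\delta_0$, the set $\{z\in[0,z_0]:|P(z)|<\delta\}$ is covered by at most $n_0$ intervals of length $C\delta^{1/n_0}$.

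Take $\delta=e^{-\varepsilon h}$ with $\varepsilon>0$. For every $\gamma>0$ we have $\sum_hn_0(Ce^{-\varepsilon h/n_0})^\gamma<\infty$. Hence the set of $z\in[0,z_0]$ with $\min\{|A_h(z)|,|A_h^*(z)|\}<e^{-\varepsilon h}$ for infinitely many $h$ has Hausdorff dimension zero. The union of these sets over rational $\varepsilon$ and $z_0$ also has dimension zero. For each $z$ the sequences $A_h(z)$ and $A_h^*(z)$ are bounded, so a) holds outside this union.

\emph{Proof of b).} For the model $\theta_r$,
\begin{equation}\label{Qr}
r^{-\alpha h}Q(h)=\sum_{j\ge0}r^{\alpha j}q_{j,h},\qquad
q_{j,h}=\int_{\{\ip{g_j}s\ne0\}}|\ip{f_{j+h}}s|^\alpha\,\Gamma(ds).
\end{equation}
The numbers $q_{j,h}$ are bounded. Since $\mathcal K$ is compact and does not contain zero, there are $J$ and $c>0$ with $\max_{j\le J}|[f_{j+h},g_j]|\ge c$ for all $h\ge h_0$. H\"older's inequality gives $|[f_{j+h},g_j]|^\alpha\le q_{j,h}N(g_j)^{\alpha-1}$. Therefore $r^{-\alpha h}Q(h)$ lies between two positive constants for $r\in I$ and $h\ge h_0$.

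Let $r_1=\max I$. By \eqref{beta}, the integral in \eqref{exact} for the model $\theta_r$, $r\in I$, is at most
\[
Cr^{\alpha h}\sum_{j\ge0}r_1^{\alpha j}\int_{\{\ip{g_j}s\ne0\}}\min\bigl\{1,(r_1^h/|\ip{g_j}s|)^{2-\alpha}\bigr\}\,\Gamma(ds).
\]
The sum does not depend on $r$ and tends to zero by dominated convergence. Now b) follows from \eqref{exact}.

\emph{Proof of c).} For $\lambda=\pm1$ we have $\lambda^hf_{j+h}\to\lambda^j(a^\top x)y$. So $\lambda^hA_h\to A(0,\cdot)$ and $\lambda^hA^*_h\to A^*(0,\cdot)$, and we have seen that these limits are not identically zero. The sum in \eqref{Qr} converges as $h\to\infty$ by dominated convergence. Its limit is positive by the proof of b).

\emph{Proof of d).} Let $I$ be the given interval, and suppose that for no $t$ does $A(t,\cdot)$ take both signs on $I$. Then the closed sets
\[
T_\pm=\{t\in\R/2\pi\Z:\ \pm A(t,z)\ge0\text{ for all }z\in I\}
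\]
cover the circle. They are disjoint, because $A(t,\cdot)$ is analytic and not identically zero. They are both nonempty, because $A(t+\pi,z)=-A(t,z)$. This contradicts the connectedness of the circle. So $A(t,z_1)<0<A(t,z_2)$ for some $t$ and some $z_1,z_2\in I$. It remains to let $h\to\infty$ with $h\omega\to t$ modulo $2\pi$. \qed

\section*{Appendix D: Proof of Theorem \ref{noise}}

Put $M=\Theta^\top$ and $K_\Gamma(u,v)=\sum_{j\ge0}[M^ju,M^jv]$. Then
\[
\kappa(h)=K_\Gamma(M^ha,b),\qquad \kappa^*(h)=K_\Gamma(b,M^ha).
\]
We write $\asymp$ for two-sided bounds, up to positive constants, for all large $h$. Since $a$ is cyclic and $M^h(M^ia)=M^i(M^ha)$, we have $|M^ha|\asymp\|M^h\|\ge\rho^h$. Also $\kappa(h)=O(\|M^h\|)$ and $Q(h)=O(\|M^h\|^\alpha)$, so $\tau(h)=O(\|M^h\|)$ by Lemma \ref{expansion}.

Let $\Lambda$ be the uniform probability measure on $S_d$. The term $j=0$ of $Q$ shows that
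\begin{equation}\label{Qlow}
Q(h)\ge c\rho^{\alpha h}\qquad\text{whenever }\Gamma\ge\Lambda.
\end{equation}
For $s\in\R^d\setminus\{0\}$ let $\Gamma_s=\frac12|s|^\alpha(\delta_{s/|s|}+\delta_{-s/|s|})$. For this measure $[u,v]=\ip us\ip vs\sg$.

\subsection*{Part a)}

Sufficiency follows from Theorem \ref{all}, because $\sigma\ge\rho_0>\rho^\alpha\ge\eta^\alpha$.

For necessity, let $\lambda=|\lambda|e^{i\omega}$ be an eigenvalue with $|\lambda|\le\rho^\alpha$ or $\omega\notin\pi\Q$. Let $\Theta\zeta=\lambda\zeta$, with $\zeta\ne0$ real if $\lambda$ is real. Cyclicity gives $a^\top\zeta\ne0$ and $b^\top\zeta\ne0$, and we normalize $b^\top\zeta=1$. The vectors $s_\psi=\re(e^{i\psi}\zeta)$ span a $\Theta$-invariant line or plane $W$, and $\ip b{\Theta^js_\psi}=|\lambda|^j\cos(j\omega+\psi)$. Define
\[
\mathbf k(s)=\sum_{j\ge0}\ip b{\Theta^js}\sg\,\Theta^js,\qquad \mathbf k(\Gamma)=\int_{S_d}\mathbf k(s)\,\Gamma(ds).
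\]
Then $\mathbf k(\Gamma_s)=\mathbf k(s)$ and $\kappa(h)=\ip a{\Theta^h\mathbf k(\Gamma)}$.

We first find $\Gamma\ge\Lambda$ with $\mathbf k(\Gamma)\in W$. Let $u\ne0$ be orthogonal to $W$, and let $s\in\R^d$. As $\varepsilon\to0$, dominated convergence gives
\[
\ip u{\mathbf k(s_\psi+\varepsilon s)}=\varepsilon\bigl(\ip{u_\psi}s+o(1)\bigr),\qquad
u_\psi=\sum_{j\ge0}|\lambda|^{(\alpha-1)j}\bigl(\cos(j\omega+\psi)\bigr)\sg M^ju.
\]
Some $u_\psi$ is nonzero, because
\[
\int_0^{2\pi}e^{-i\psi}u_\psi\,d\psi=\Bigl(\int_0^{2\pi}|\cos\psi|^\alpha d\psi\Bigr)\bigl(I-|\lambda|^{\alpha-1}e^{i\omega}M\bigr)^{-1}u\ne0.
\]
So $\ip u{\mathbf k(\cdot)}$ takes both signs. Hence the convex cone generated by the images of the vectors $\mathbf k(s)$ in $\R^d/W$ lies in no closed half-space, and it must be the whole quotient. Adding a suitable finite positive combination of measures $\Gamma_s$ to $\Lambda$, we obtain $\Gamma\ge\Lambda$ with $\mathbf k(\Gamma)\in W$. This vector is nonzero, since $\ip b{\mathbf k(\Gamma)}=K_\Gamma(b,b)>0$.

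Suppose that $|\lambda|\le\rho^\alpha$. Then $\kappa(h)=O(|\lambda|^h)=O(\rho^{\alpha h})$. Also $\kappa$ cannot vanish at $d$ consecutive lags, because $M^ha,\dots,M^{h+d-1}a$ is a basis. By \eqref{Qlow} and Lemma \ref{expansion}, $|R(h)-\alpha|$ is bounded away from zero at all large lags with $\kappa(h)\neq0$.

Suppose now that $\omega\notin\pi\Q$, so that $W$ is a plane. The vectors $\mathbf k(s)$, $s\in W$, lie in $W$. They span $W$, because $\mathbf k(s)-\mathbf k(\Theta s)=\ip bs\sg s$. By adding further measures $\Gamma_s$ with $s\in W$, we can therefore move $\mathbf k(\Gamma)$ over a nonempty open subset of $W$. Writing $\mathbf k(\Gamma)=\re(\gamma\zeta)$, we have
\[
\kappa(h)=|\gamma\,a^\top\zeta|\,|\lambda|^h\cos(h\omega+\varphi),\qquad\varphi=\arg(\gamma\,a^\top\zeta),
\]
and $\varphi$ can be chosen freely in some interval. For each $n$, the set of $\varphi$ such that $0<|\cos(h\omega+\varphi)|<\rho^{\alpha h}$ for some $h\ge n$ is open and dense. By Baire's theorem we can choose $\varphi$ so that these inequalities hold for infinitely many $h$. Along those lags $|R(h)-\alpha|\ge c|\lambda|^{-h}\to\infty$, again by \eqref{Qlow} and Lemma \ref{expansion}.

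\subsection*{Part b)}

If $K_\Gamma(b,b)=0$, then $\kappa^*\equiv0$, so we may assume that $K_\Gamma(b,b)>0$. For real $x$ and $y\ne0$,
\[
y\bigl((x+\varepsilon y)\sg-x\sg\bigr)=(\alpha-1)y^2\int_0^\varepsilon|x+uy|^{\alpha-2}du.
\]
The integrand is positive, and it is at least $(|x|+|y|)^{\alpha-2}$ for $|u|\le1$. Apply this with $x=\ip{M^jv}s$ and $y=\ip{M^jb}s$, then integrate and sum. For each $v$, the function $\varepsilon\mapsto K_\Gamma(b,v+\varepsilon b)$ is thus strictly increasing, and for $|\varepsilon|\le1$ it differs from $K_\Gamma(b,v)$ by at least $c|\varepsilon|$. It is also continuous. Whether or not $K_\Gamma(b,v)$ vanishes, we get
\begin{equation}\label{mono}
|K_\Gamma(b,v+\varepsilon b)|\ge c|\varepsilon|\qquad\text{for small }|\varepsilon|.
\end{equation}
Since $d=2$, strict monotonicity also shows that $K_\Gamma(b,\cdot)$ vanishes on at most one line through the origin. Let the eigenvalues satisfy $|\lambda_1|\ge|\lambda_2|$. There are three cases.

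\emph{Case I: $\lambda_2=-\lambda_1$, or the eigenvalues are non-real with rational angles.} Here $\rho_0=\rho>\rho^{3-\alpha}$, and $M^n=\rho^nI$ for some $n\ge1$. On each residue class modulo $n$, $\kappa^*(h)$ is a constant multiple of $\rho^{(\alpha-1)h}$, while $\tau(h)=O(\rho^h)$. So $R^*(h)\to0$ for every $\Gamma$.

\emph{Case II: the eigenvalues are real and $\lambda_2\ne-\lambda_1$.} The matrix $M$ has a cyclic vector, so it is not scalar. Thus $\|M^h\|\asymp\rho^h$ if $\rho_0<\rho$, and $\|M^h\|\asymp h\rho^h$ if $\lambda_1=\lambda_2$. In both situations $\rho_0^h=o(\|M^h\|)$. Let $b_1$ be an eigenvector of $M$ for $\lambda_1$. In the basis $b_1,b$,
\[
M^ha=u_hb_1+\gamma\lambda_2^hb,\qquad\gamma\ne0,\qquad|u_h|\asymp\|M^h\|.
\]
Therefore
\begin{equation}\label{kstar}
\kappa^*(h)=u_h\sg K_\Gamma(b,b_1+\varepsilon_hb),\qquad\varepsilon_h=\gamma\lambda_2^h/u_h\to0.
\end{equation}
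By \eqref{mono}, $R^*(h)=O(\|M^h\|^{3-\alpha}\rho_0^{-h})$. This tends to zero if $\rho_0>\rho^{3-\alpha}$.

Assume instead that $\rho_0\le\rho^{3-\alpha}$, so that $\ell=\lambda_2/\lambda_1$ satisfies $|\ell|<1$. Scale $b_1$ so that $b=b_1+b_2$, where $b_2$ is an eigenvector for $\lambda_2$. For $w\ge0$ define $s(w)$ by $\ip{b_1}{s(w)}=1$ and $\ip{b_2}{s(w)}=-w$. For the measure $\Gamma_{s(w)}$, the values of $K(b_1,b)$ and $K(b,b_1)$ are, respectively,
\[
D(w)=\sum_{j\ge0}\rho^{\alpha j}(1-\ell^jw)\sg,\qquad
D^*(w)=\frac1{1-\rho^\alpha}-\frac w{1-\ell\rho^\alpha}.
\]
We have $D(0)=D^*(0)>0$, and $D(w)=O(w^{\alpha-1})$ as $w\to\infty$. Fix $w$ so large that $D^*(w)<\min\{0,D(w)\}$, and take the positive measure
\[
\Gamma=\Gamma_{s(w)}-\frac{D^*(w)}{D^*(0)}\,\Gamma_{s(0)}.
\]
Then $K_\Gamma(b_1,b)=D(w)-D^*(w)>0$, so $|\tau(h)|\asymp|\kappa(h)|\asymp\rho^h$. On the other hand, $K_\Gamma(b,b_1)=0$. The function $K_\Gamma(b,b_1+\varepsilon b)$ is a combination of two series $\sum_j\rho^{\alpha j}y_j(1+\varepsilon y_j)\sg$ with bounded $y_j$. It is therefore Lipschitz near $\varepsilon=0$, and so it is $O(|\varepsilon|)$. Together with \eqref{mono} and \eqref{kstar}, this gives $|R^*(h)|\asymp(\rho^{3-\alpha}/\rho_0)^h$, which does not tend to zero.

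\emph{Case III: the eigenvalues are $\rho e^{\pm i\omega}$ with $\omega\notin\pi\Q$.} Write $M^ha=\rho^hv(h\omega)$, where $v(t)=v_1\cos t+v_2\sin t$ and $v_1,v_2$ are linearly independent. Since $v(t+\pi)=-v(t)$, there is $t_0$ with $K_\Lambda(b,v(t_0))=0$. The continuous function $k(s)=K_{\Gamma_s}(b,v(t_0))$ is not identically zero, because $k(s)-k(\Theta s)=\ip bs\ip{v(t_0)}s\sg$. It is homogeneous and its $\Lambda$-integral is zero, so $k(s_-)<0<k(s_+)$ for some $s_\pm$. Consider
\[
\Gamma^w=\Lambda+(1-w)\Gamma_{s_-}+w\Gamma_{s_+},\qquad0\le w\le1,
\]
and mark the corresponding dependence measures by the subscript $w$. They are affine in $w$. By Lemma \ref{expansion} and \eqref{Qlow}, applied at $w=0$ and $w=1$,
\begin{equation}\label{gap}
0<\tau_w(h)-\alpha\kappa_w(h)\le C\rho^{\alpha h}\qquad(0\le w\le1,\ h\ge h_0).
\end{equation}

For $t$ in an open interval $J$ around $t_0$, the affine function $w\mapsto K_{\Gamma^w}(b,v(t))$ has a unique zero $w(t)\in(0,1)$, which is continuous in $t$. The function $w(t)$ is not constant on any subinterval, since $K_{\Gamma^w}(b,\cdot)$ vanishes on at most one line. Passing to an open subinterval, we may assume that the continuous function $t\mapsto K_{\Gamma^{w(t)}}(v(t),b)$ is either identically zero on $J$ or bounded away from zero on $J$.

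Let $h$ be large, with $h\omega\in J$ modulo $2\pi$, and put $w=w(h\omega)$. Then $\kappa_w^*(h)=0$, and either $\kappa_w(h)=0$ or $|\kappa_w(h)|\ge c\rho^h$. In both cases \eqref{gap} gives $\tau_w(h)\ne0$. Hence the open set
\[
O_h=\{w\in(0,1):0<|\kappa_w^*(h)|<|\tau_w(h)|\}
\]
contains a punctured neighbourhood of $w(h\omega)$. For each $n$, the points $w(h\omega)$ with $h\ge n$ and $h\omega\in J$ are dense in the nondegenerate interval $w(J)$. By Baire's theorem, some $w$ belongs to infinitely many $O_h$. For the measure $\Gamma^w$ we then have $|R^*(h)|>1$ at infinitely many lags. \qed

\begin{thebibliography}{99}

\bibitem{Giri} P.~Giri, A.~Grzesiek, W.~\.Zu{\l}awi\'nski, S.~Sundar and A.~Wy{\l}oma\'nska, The modified Yule--Walker method for multidimensional infinite-variance periodic autoregressive model of order 1, arXiv:2308.11293.

\bibitem{GGSW} A.~Grzesiek, P.~Giri, S.~Sundar and A.~Wy{\l}oma\'nska, Measures of cross-dependence for bidimensional periodic AR(1) model with $\alpha$-stable distribution, \emph{J. Time Ser. Anal.} 41 (2020), 785--807.

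\bibitem{GTW} A.~Grzesiek, M.~Teuerle and A.~Wy{\l}oma\'nska, Cross-codifference for bidimensional VAR(1) models with infinite variance, arXiv:1902.02142.

\bibitem{GW} A.~Grzesiek and A.~Wy{\l}oma\'nska, Asymptotic behavior of the cross-dependence measures for bidimensional AR(1) model with $\alpha$-stable noise, \emph{Banach Center Publ.} 122 (2020), 133--157. Statements and numbering refer to arXiv:1911.10894.

\bibitem{KT} P.~S.~Kokoszka and M.~S.~Taqqu, Infinite variance stable ARMA processes, \emph{J. Time Ser. Anal.} 15 (1994), 203--220.

\bibitem{N} J.~Nowicka, Asymptotic behavior of the covariation and the codifference for ARMA models with stable innovations, \emph{Comm. Statist. Stochastic Models} 13 (1997), 673--685.

\bibitem{NW} J.~Nowicka and A.~Weron, Measures of dependence for ARMA models with stable innovations, \emph{Ann. Univ. Mariae Curie-Sk{\l}odowska Sect. A} 51 (1997), 133--144.

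\bibitem{NZW} J.~Nowicka-Zagrajek and A.~Wy{\l}oma\'nska, The dependence structure for PARMA models with $\alpha$-stable innovations, \emph{Acta Phys. Polon. B} 37 (2006), 3071--3081.

\bibitem{Ox} J.~C.~Oxtoby, \emph{Measure and Category}, 2nd ed., Springer, New York, 1980.

\bibitem{ST} G.~Samorodnitsky and M.~S.~Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, New York, 1994.

\end{thebibliography}

\end{document}
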